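# A Short Proof of the Large-Sample Properties of the Win Ratio Estimator for Two Hierarchical Endpoints with Censoring and Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The win ratio (WR) compares two treatments through a hierarchy of endpoints. For a censored terminal event followed by an outcome that may be missing, Liu et al. (2026) proposed a Kaplan–Meier plug-in estimator of the WR with a closed-form variance estimator. Their proof of asymptotic normality assumes finite support. Existing arguments for general distributions rely on limit theory for the Kaplan–Meier estimator. In this paper, we give an elementary proof for arbitrary endpoint distributions. If a treatment group is listed in random order, its first uncensored record has exactly the Kaplan–Meier distribution. The estimated win and loss probabilities are therefore sums of ordinary U-statistics with geometrically small kernels. A single second-moment bound then yields consistency, asymptotic normality and consistency of the variance estimator. No theorem from survival analysis, martingale theory or empirical process theory is used.

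**Keywords:** Win ratio; Kaplan–Meier estimator; Records; U-statistics; Influence function.

## 1 Introduction

Many clinical trials rank survival first and use a functional or quality-of-life score to compare the survivors. The win ratio (WR) of Pocock et al. (2012) summarizes this ranking as the odds that a treated participant fares better, rather than worse, than a control. Counting wins and losses directly can give a biased estimate when the endpoints are incompletely observed.

Liu et al. (2026) address this problem by merging the two endpoints into one right-censored score and estimating its distribution by the method of Kaplan and Meier (1958). Their main result is that the plug-in WR estimator is consistent and asymptotically linear, and that their influence function (IF) variance estimator gives valid Wald inference. Their consistency proof takes uniform convergence of the Kaplan–Meier estimator as given. Their normality proof applies M-estimation on a fixed finite grid. That argument does not cover continuous endpoints, for which the number of parameters grows with the sample.

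Several authors have treated general distributions with heavier tools. Efron (1967) studied the Kaplan–Meier plug-in estimator of a win probability for continuous data. Dobler and Pauly (2018) allowed ties, combining weak convergence of the Kaplan–Meier process with the functional delta method. Stute (1995) and Akritas (2000) proved central limit theorems for Kaplan–Meier integrals, and Fernández and Rivera (2020) treated double integrals using counting-process martingales.

In this paper, we replace this limit theory with an exact identity: the estimator is a ratio of win and loss counts over all orderings of the participants. The identity builds on Efron's (1967) redistribution to the right and on the risk-set imputation of Taylor et al. (2002), which replaces a censored observation with a random later one. The link between records and hazards is also classical (Shorrock, 1972), and Mauro (1985) used combinatorial arguments to bound the mean of a Kaplan–Meier integral. Our additional observation is that one random ordering carries out all the successive replacements at once. The projection method of Hoeffding (1948), which Frees (1989) extended to kernels of unbounded order, then applies directly. To our knowledge, this route to the theorem is new.

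Section 2 states the identity and the theorem. Section 3 works through a small example, and Section 4 concludes. Complete proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and set-up

We work in the model of Liu et al. (2026). Groups $z\in\{a,b\}$ are independent i.i.d. samples of sizes $n_z$, with $n=n_a+n_b$ and $n_z/n\to\lambda_z\in(0,1)$. The group label is $Z$.

The first endpoint $Y_1\in(0,h]\cup\{h+1\}$ is the time of the terminal event, with $h+1$ denoting survival past the horizon $h$. Only survivors have a second endpoint $Y_2\in[0,\tau]$. The score
$$
S=Y_1+I(Y_1>h)Y_2
$$
orders deaths by $Y_1$, places survivors above all deaths, and orders survivors by $Y_2$. This is the hierarchical ordering. Let $F_z$ be the law of $S$ in group $z$. For independent $S_a\sim F_a$ and $S_b\sim F_b$, the WR is therefore
$$
\theta=N/D,\qquad N=\Pr(S_a>S_b),\qquad D=\Pr(S_a<S_b).
$$

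Let $C_1$ be the censoring time. Let $R_2$ indicate that $Y_2$ is observed, which requires $Y_1>h$ and $C_1\ge h$. We observe
$$
O=(\widetilde S,\Delta)=
\begin{cases}
(Y_1,1), & Y_1\le \min(C_1,h),\\
(C_1,0), & C_1<\min(Y_1,h),\\
(h+\tfrac12,0), & Y_1>h,\ C_1\ge h,\ R_2=0,\\
(S,1), & R_2=1.
\end{cases}
$$
The value $h+\frac12$ follows Remark 2 of Liu et al. We call an observation of the fourth kind *complete*. It is uncensored, and its score exceeds that of every observation of the other three kinds.

**Assumption 1 (Non-informative censoring).** Within each group, $C_1$ is independent of $(Y_1,Y_2)$.

**Assumption 2 (Missing at random).** Within each group, $R_2$ is independent of $Y_2$ given $Y_1>h$.

We also require
$$
D>0\qquad\text{and}\qquad \varepsilon:=\min_z\Pr(R_2=1\mid Z=z)>0. \tag{1}
$$
Both conditions are implicit in Liu et al., whose formulas divide by $D$ and by the probabilities of being at risk on the second endpoint.

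We write $P=(P_a,P_b)$ for the laws of $O$ in the two groups and $\widehat P=(\widehat P_a,\widehat P_b)$ for the empirical laws. For any pair of laws $Q=(Q_a,Q_b)$, we write $Q_zg=\int g\,dQ_z$.

### 2.2 The win ratio estimator and variance estimation

Suppose that, under $Q$, the uncensored scores lie on a finite grid $s_1<\dots<s_M$. This always holds for $Q=\widehat P$. Put $E_l=I(\widetilde S\ge s_l)$ and $A_l=1-I(\widetilde S=s_l,\Delta=1)$, and define
$$
q_l^z=\frac{Q_z(E_lA_l)}{Q_zE_l},\qquad
\bar F_l^z=\prod_{j\le l}q_j^z,\qquad
p_l^z=\bar F_{l-1}^z-\bar F_l^z, \tag{2}
$$
with $\bar F_0^z=1$ and $0/0=0$. Set
$$
N(Q)=\sum_l p_l^b\bar F_l^a,\qquad D(Q)=\sum_l p_l^a\bar F_l^b,\qquad \theta(Q)=\frac{N(Q)}{D(Q)}. \tag{3}
$$
At $Q=\widehat P$, formula (2) gives the Kaplan–Meier estimators $\widehat F_z$. The WR estimator is $\widehat\theta=\widehat N/\widehat D$, where $\widehat N=N(\widehat P)$ and $\widehat D=D(\widehat P)$.

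The closed-form IF of Liu et al. is built from
$$
\chi_z(o;Q)=\sum_{l<M}\frac{\partial\theta}{\partial q_l^z}\,
\frac{E_l(o)\{A_l(o)-q_l^z\}}{Q_zE_l}. \tag{4}
$$
Their estimated IF and variance estimator are
$$
\widehat\varphi(z,o)=\frac{n}{n_z}\chi_z(o;\widehat P),\qquad
\widehat{\mathcal V}_{\rm IF}=\frac1n\sum_{i=1}^n\widehat\varphi(Z_i,O_i)^2 .
$$

**Remark 1.** To evaluate (4), use $\partial\bar F_k^z/\partial q_l^z=\prod_{j\le k,\,j\ne l}q_j^z$ for $l\le k$, together with
$$
\frac{\partial\theta}{\partial\bar F_k^a}=\frac{p_k^b+\theta p_{k+1}^b}{D},\qquad
\frac{\partial\theta}{\partial\bar F_k^b}=-\frac{p_{k+1}^a+\theta p_k^a}{D},
$$
all evaluated at $Q$. Formula (4) is the definition given in Appendix A.3 of Liu et al. In the expansion printed there, the two terms with index $k+1$ have the opposite sign, which is a slip. For example, if $M=2$ and $\bar F_1^a=\bar F_1^b=\frac12$, then $\theta$ is an odds ratio with partial derivatives $4$ and $-4$, whereas the printed expressions vanish.

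### 2.3 A counting representation

In a sequence of observations, call a term a *record* if its $\widetilde S$ is strictly larger than all earlier ones. The first term is always a record. Define
$$
W=\text{the score of the first uncensored record.}
$$
The first complete observation is an uncensored record, so $W$ is determined by the time it appears.

**Lemma 1.** *Under Assumptions 1 and 2 and condition (1), the following hold.*

*(a) For i.i.d. draws from $P_z$, $W$ has law $F_z$.*

*(b) Suppose $Q_z$ is as in Section 2.2 and gives positive probability to complete observations. For i.i.d. draws from $Q_z$, $\Pr(W>s_l)=\bar F_l^z$.*

*(c) Fix a sample from group $z$ that contains a complete observation. If it is listed in uniformly random order, $W$ has law $\widehat F_z$.*

The proof is in Appendix A.1. By (c), whenever both groups contain a complete observation,
$$
\widehat N=\frac{\#\{\text{pairs of within-group orderings with }W_a>W_b\}}{n_a!\,n_b!}, \tag{5}
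$$
and likewise for $\widehat D$. By (a), the same comparison applied to fresh draws has win probability exactly $N$.

### 2.4 Large-sample properties

**Theorem 1.** *Suppose Assumptions 1 and 2 and condition (1) hold. The distributions of $Y_1$, $Y_2$ and $C_1$ are otherwise arbitrary. There is a bounded function $\varphi(z,o)$, with mean zero in each group, for which the following hold.*

*(i) $\widehat\theta\xrightarrow{p}\theta$, and*
$$
\widehat\theta-\theta=\frac1n\sum_{i=1}^n\varphi(Z_i,O_i)+o_p(n^{-1/2}).
$$

*(ii) $\sqrt n(\widehat\theta-\theta)\xrightarrow{d}\mathcal N(0,\mathcal V)$, where $\mathcal V=\sum_z\lambda_zP_z\varphi(z,\cdot)^2$.*

*(iii) If $S$ has finite support, then $\varphi(z,\cdot)=\chi_z(\cdot\,;P)/\lambda_z$ almost surely.*

*(iv) $\widehat{\mathcal V}_{\rm IF}\xrightarrow{p}\mathcal V$. Hence, in the nondegenerate case $\mathcal V>0$,*
$$
\sqrt{n/\widehat{\mathcal V}_{\rm IF}}\;(\widehat\theta-\theta)\xrightarrow{d}\mathcal N(0,1).
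$$

The proof is in Appendices A.2–A.4. The theorem also holds for i.i.d. group labels, by conditioning on the labels and applying dominated convergence.

## 3 Numerical Illustration

Take $h=3$, and mark censored scores with a plus sign. Suppose group $a$ has scores $1,2^+,5,7$ and group $b$ has scores $3,3.5^+,7$.

An ordering of group $a$ that starts with an uncensored score returns that score. One that starts with $2^+$ returns whichever of $5$ and $7$ comes first. Thus $W_a$ equals $1,5,7$ with probabilities $\frac14,\frac38,\frac38$. Similarly, $W_b$ equals $3,7$ with probabilities $\frac13,\frac23$. These are the Kaplan–Meier masses. The $144$ pairs of orderings give $36$ wins, $72$ losses and $36$ ties, so $\widehat\theta=\frac12$.

## 4 Concluding Remarks

We have proved the main result of Liu et al. (2026) from the identity (5) and one bound for U-statistics. On a fixed finite grid, the delta method is already short. The simplification lies in reaching continuous, discrete and mixed endpoints without uniform convergence of survival curves, product integration, martingales or weak convergence in a function space. The only limit theorems required are the law of large numbers and the central limit theorem for bounded independent variables.

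The argument has two limitations. First, it uses the positive probability of a complete observation. It does not replace the work of Stute (1995) or Akritas (2000) on settings where the risk set becomes vanishingly small. Second, we have not treated the bootstrap intervals or the covariate-adjusted extension that Liu et al. also propose.

## A Appendix: Technical Proofs

### A.1 Proof of Lemma 1

**(a)** Fix a group. For almost every censored value $c$,
$$
\operatorname{Law}\{S\mid O=(c,0)\}=\operatorname{Law}(S\mid S>c)=\operatorname{Law}(S\mid\widetilde S>c). \tag{A.1}
$$
For $c<h$, the first and last conditioning events are $\{C_1=c,S>c\}$ and $\{C_1>c,S>c\}$, so this is Assumption 1.

For $c=h+\frac12$, consider the events $\{S>c,C_1\ge h\}$ and $\{\widetilde S>c\}=\{R_2=1\}$. By Assumptions 1 and 2 respectively, the law of $S$ given either event is $\operatorname{Law}(S\mid S>c)$. The second event is contained in the first, so the same holds for their difference, which is $\{O=(c,0)\}$. This proves (A.1).

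Now read the draws in order while keeping a *leader*, initially the first draw. A leader censored at $c$ is replaced when a draw with $\widetilde S>c$ arrives. An uncensored leader is never replaced. Let $S_j^*$ be the true score of the leader after $j$ draws.

Condition on the observations $O_1,\dots,O_j$ and on a replacement at draw $j+1$. The draws are independent, so the outgoing leader's true score has the first law in (A.1) and the incoming leader's has the last. These laws agree. If there is no replacement, then $S_{j+1}^*=S_j^*$. Hence every $S_j^*$ has the law of $S_1^*$, namely $F_z$. By (1), almost surely $S_j^*=W$ for all large $j$. Therefore $W\sim F_z$.

**(b)** If $Q_zE_l=0$, both sides are zero. Otherwise, consider the first draw with $\widetilde S\ge s_l$. It is a record, it is independent of the draws before it, and it has law $Q_z(\cdot\mid\widetilde S\ge s_l)$. We have $W\ge s_l$ exactly when no uncensored record precedes it. In that case, $W=s_l$ exactly when this draw is $(s_l,1)$. Thus $\Pr(W>s_l)=q_l^z\Pr(W\ge s_l)$, and (b) follows by induction on $l$.

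**(c)** Draw participants from the sample with replacement. By (b), $W$ has law $\widehat F_z$. A repeat draw of a participant is never a record and does not change the running maximum, so deleting all repeats leaves $W$ unchanged. What remains is a uniformly random ordering of the sample. ∎

### A.2 A projection bound

Under $\mathbb E_Q$, let $(O_{aj})_{j\ge1}$ and $(O_{bj})_{j\ge1}$ be independent i.i.d. sequences with laws $Q_a$ and $Q_b$. We regard the trial data as the first $n_a$ and $n_b$ terms under $Q=P$. We write $\|\cdot\|$ for the $L^2$ norm under $\mathbb E_P$, and $m=\min(n_a,n_b)$.

For a function $f$ of the two sequences, let $Uf$ be its average over the $n_a!\,n_b!$ within-group reorderings of the trial data. The triangle inequality gives $\|Uf\|\le\|f\|$.

A *kernel of order $k$* is a bounded measurable function $f$ of the first $k$ terms of each sequence. Let $f^{zj,o}$ denote $f$ with $O_{zj}$ replaced by $o$, and put
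$$
\dot f_z(o;Q)=\mathbb E_Q\sum_{j=1}^k(f^{zj,o}-f). \tag{A.2}
$$
This function has mean zero under $Q_z$. The next lemma is a form of Hoeffding's (1948) projection argument.

**Lemma 2.** *For a kernel $f$ of order $k\le m$,*
$$
\Big\|Uf-\mathbb E_Pf-\sum_z\widehat P_z\dot f_z(\cdot\,;P)\Big\|\le\frac{2k^2}{m}\|f\|. \tag{A.3}
$$
*Moreover, $\mathbb E_{\widehat P}f\xrightarrow{p}\mathbb E_Pf$ for every fixed kernel $f$.*

*Proof.* Put $r=f-\mathbb E_Pf-\sum_z\sum_{j\le k}\dot f_z(O_{zj};P)$. The left side of (A.3) is $\|Ur\|$. Given any single observation, $r$ has conditional mean zero. Hence $r$ is orthogonal to $f-r$, and $\|r\|\le\|f\|$.

Expand $\|Ur\|^2$ as the average of $\mathbb E_P(r'r'')$ over pairs of reordered copies of $r$. If the two copies share at most one participant, conditioning on the shared observation, if any, gives $\mathbb E_P(r'r'')=0$. Otherwise, Cauchy–Schwarz gives $\mathbb E_P(r'r'')\le\|f\|^2$.

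The first copy contains $\binom{2k}{2}$ pairs of participants. Each pair appears in a fraction at most $(k/m)^2$ of the second copies. Therefore
$$
\|Ur\|^2\le\binom{2k}{2}\Big(\frac km\Big)^2\|f\|^2,
$$
which proves (A.3).

By (A.3) and the law of large numbers, $Uf\xrightarrow{p}\mathbb E_Pf$. Finally, $\mathbb E_{\widehat P}f$ and $Uf$ are the means of $f$ under sampling with and without replacement. A repeat occurs with probability at most $k^2/m$, so the two means differ by at most $2k^2\sup|f|/m$. ∎

### A.3 Consistency and asymptotic normality

Let $\mathcal Q$ be the set of pairs $Q$ under which a complete observation has probability greater than $\varepsilon/2$ in each group. Then $P\in\mathcal Q$, and $\Pr(\widehat P\in\mathcal Q)\to1$.

For $Q\in\mathcal Q$, define $N(Q)=\mathbb E_QI(W_a>W_b)$, $D(Q)=\mathbb E_QI(W_a<W_b)$ and, when $D(Q)>0$, $\theta(Q)=N(Q)/D(Q)$. By Lemma 1(b), these definitions extend (3). By Lemma 1(a), $N(P)=N$ and $D(P)=D$.

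Let $K$ be the first index by which both sequences have produced a complete observation. Then
$$
f_k=I(W_a>W_b,\ K=k)
$$
is a kernel of order $k$, and $I(W_a>W_b)=\sum_{k\ge1}f_k$ almost surely.

The event $K=k$ requires one of the sequences to have no complete observation among its first $k-1$ terms. Its probability is thus at most $\gamma_k=2(1-\varepsilon/2)^{k-2}$, even if one term is fixed at an arbitrary value. Consequently, for all $Q\in\mathcal Q$ and all $o$,
$$
\mathbb E_Qf_k^2=\mathbb E_Qf_k\le\gamma_k,\qquad |\dot f_{k,z}(o;Q)|\le k\gamma_k. \tag{A.4}
$$
Hence the function
$$
\psi_z^N(o;Q)=\sum_{k\ge1}\dot f_{k,z}(o;Q)
$$
is uniformly bounded and has mean zero under $Q_z$.

Applying (A.3) for $k\le m$ and the triangle inequality for $k>m$, we obtain
$$
\Big\|U\,I(W_a>W_b)-N-\sum_z\widehat P_z\psi_z^N(\cdot\,;P)\Big\|
\le\frac2m\sum_{k\le m}k^2\sqrt{\gamma_k}+\sum_{k>m}\big(\sqrt{\gamma_k}+2k\gamma_k\big)=O(m^{-1}). \tag{A.5}
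$$
By (5), $U\,I(W_a>W_b)=\widehat N$ whenever $\widehat P\in\mathcal Q$. Therefore
$$
\widehat N-N=\sum_z\widehat P_z\psi_z^N(\cdot\,;P)+O_p(n^{-1}).
$$
Replacing wins by losses gives the same expansion for $\widehat D$, with a function $\psi_z^D$. In particular, both errors are $O_p(n^{-1/2})$. Now define
$$
\phi_z(o;Q)=\frac{\psi_z^N(o;Q)-\theta(Q)\psi_z^D(o;Q)}{D(Q)}. \tag{A.6}
$$
Then
$$
\widehat\theta-\theta=\frac{(\widehat N-N)-\theta(\widehat D-D)}{\widehat D}
=\sum_z\widehat P_z\phi_z(\cdot\,;P)+O_p(n^{-1}).
$$
Since $n_z/n\to\lambda_z$, part (i) holds with $\varphi(z,o)=\phi_z(o;P)/\lambda_z$. Part (ii) follows from the central limit theorem in each group.

**Remark 2.** The estimator is also regular. Let $P^{(n)}$ satisfy the assumptions and converge to $P$ in total variation. For large $n$, the bound (A.5) holds under $P^{(n)}$ with the same constants. Each term (A.2) is continuous in total variation, so (A.4) gives $\phi_z(\cdot\,;P^{(n)})\to\phi_z(\cdot\,;P)$ uniformly. Lindeberg's theorem then gives $\sqrt n\{\widehat\theta-\theta(P^{(n)})\}\xrightarrow{d}\mathcal N(0,\mathcal V)$ under $P^{(n)}$.

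### A.4 Variance estimation

We first identify (A.6) with the closed form (4), by showing that both are the same derivative. Let $Q\in\mathcal Q$ be as in Section 2.2, with $D(Q)>0$. For small $t\ge0$, form $Q^t\in\mathcal Q$ by replacing $Q_z$ with $(1-t)Q_z+t\delta_o$, where $\delta_o$ is the point mass at $o$. The product rule gives
$$
\frac{d}{dt}\,\mathbb E_{Q^t}f_k=\frac{\dot f_{k,z}(o;Q^t)}{1-t}.
$$
By (A.4), the series for $N(Q^t)$ and $D(Q^t)$ may be differentiated term by term. The derivative of $\theta(Q^t)$ at $t=0$ is therefore $\phi_z(o;Q)$.

On the other hand, for $Q_z$-almost every $o$, the path $Q^t$ keeps the same grid and the same empty risk sets, and $q_M^z=0$ along it. The quotient rule in (2) gives
$$
\frac{d}{dt}\,q_l^z\Big|_{t=0}=\frac{E_l(o)\{A_l(o)-q_l^z\}}{Q_zE_l}.
$$
By the chain rule, the derivative of $\theta(Q^t)$ at $t=0$ is also $\chi_z(o;Q)$. Thus $\phi_z(\cdot\,;Q)=\chi_z(\cdot\,;Q)$ almost surely under $Q_z$. Taking $Q=P$ proves (iii). Taking $Q=\widehat P$ shows that, with probability tending to one,
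$$
\widehat{\mathcal V}_{\rm IF}=\sum_z\frac n{n_z}\,\widehat P_z\phi_z(\cdot\,;\widehat P)^2. \tag{A.7}
$$

It remains to replace $\widehat P$ by $P$ inside $\phi_z$. Fix $k$ and $z$, and put
$$
d_k(Q)^2=Q_z\{\dot f_{k,z}(\cdot\,;Q)-\dot f_{k,z}(\cdot\,;P)\}^2,\qquad
u_o=\sum_{j\le k}(f_k^{zj,o}-f_k)-\dot f_{k,z}(o;P).
$$
The kernel $u_o$ does not depend on $Q$, and $\mathbb E_Qu_o$ is the difference in braces, evaluated at $o$. Let $g$ be the product of two copies of $u_o$, evaluated on terms $1,\dots,k$ and $k+1,\dots,2k$ of the sequences, with $o=O_{z,2k+1}$. Then $g$ is a fixed kernel, and independence gives $d_k(Q)^2=\mathbb E_Qg$ for every $Q$. By Lemma 2,
$$
d_k(\widehat P)\xrightarrow{p}d_k(P)=0.
$$

When $\widehat P\in\mathcal Q$, (A.4) gives the summable bound $d_k(\widehat P)\le2k\gamma_k$. Hence
$$
\big\|\psi_z^N(\cdot\,;\widehat P)-\psi_z^N(\cdot\,;P)\big\|_{L^2(\widehat P_z)}\le\sum_kd_k(\widehat P)\xrightarrow{p}0.
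$$
The same holds for $\psi_z^D$. It then holds for $\phi_z$, by (A.6) and the consistency of $\widehat N$ and $\widehat D$. Finally, (A.7) and the law of large numbers give
$$
\widehat{\mathcal V}_{\rm IF}\xrightarrow{p}\sum_z\lambda_z^{-1}P_z\phi_z(\cdot\,;P)^2=\mathcal V .
$$
Part (iv) now follows from part (ii) and Slutsky's lemma. ∎
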